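# Universal MAP Estimation: One Utility Function Attains the MMSE of Every Ergodic Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is measured by a rotationally invariant random matrix in white Gaussian noise and recovered by maximum-a-posteriori (MAP) estimation, that is, by penalized least squares. We construct a single utility function, independent of the source, whose MAP estimate converges to the posterior mean of every stationary ergodic source of finite power. Its error therefore converges to the minimum mean square error (MMSE), for which we give a formula. This holds for every bounded spectrum and at every noise level, apart from the countably many phase transition points of the source. On a deterministic signal, the same estimator is asymptotically at least as good as every MAP estimator with a separable utility, even one tuned with knowledge of the signal. The utility consists of a rate-distortion function with an unbiasedness constraint, the integrated R-transform of the matrix, and a vanishing ridge term. The main tool is a Kraft inequality for Haar matrices that holds for arbitrary nonconvex utilities. No replica assumption is made.

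## I. Introduction

An unknown vector $x\in\mathbb R^n$ is observed as
$$y=Ax+z, \tag{1}$$
where $A$ is a known $k\times n$ random matrix and $z$ is white Gaussian noise of variance $\lambda_0$. The MAP estimator with utility function $u$ returns
$$\hat x\in\arg\min_{v\in\mathbb R^n}\Big[\frac1{2\lambda_0}\|y-Av\|^2+u(v)\Big]. \tag{2}$$

Bereyhi, Müller and Schulz-Baldes [1] used the replica method to predict the distortion of (2) for separable utilities and rotationally invariant matrices. Their LASSO curve and their symmetry-broken $\ell_0$ curve stay above the MMSE [1, Fig. 9].

Such utilities are popular because they need little knowledge of the source. The MMSE, in contrast, belongs to an estimator that knows the source law and integrates over the posterior. The gap could thus come from not knowing the source, from replacing an integral by a minimum, or from the choice of utility. We prove that the first two cost nothing in the large-system limit.

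### A. Optimal Utility Functions

Suppose first that the source law is known. For $A=\mathbf I$, Gribonval [2] showed that the posterior mean solves (2) for a suitable $u$. Advani and Ganguli [3] derived a counterpart for i.i.d. matrices and log-concave priors through message passing. Convex utilities generally fall short of the MMSE, both for Gaussian matrices [4] and for rotationally invariant ones [5]. For Gaussian matrices and i.i.d. priors, the Thouless–Anderson–Palmer (TAP) free energy has a local minimizer near the posterior mean [6].

The MMSE of i.i.d. sources under rotationally invariant matrices was predicted in [7], [8]. The prediction was proved for Gaussian matrices in [9], [10], and under a high-temperature condition in [11].

### B. Universal Compressive Sensing

When the source law is unknown, the natural utility is a code length. For denoising, Donoho [12] showed that this choice behaves like a sample from the posterior and has twice the MMSE. Zhu, Baron and Duarte [13] carried the idea to (1), and conjectured that their universal MAP estimator is within a factor two of the MMSE.

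Jalali and Poor [14] proved universal recovery of mixing sources from noiseless measurements. Ma, Zhu and Baron [15] combined message passing with a universal denoiser, building on [16], and gave numerical evidence of good performance. Consistent estimation of an unknown i.i.d. prior is studied in [17]. To our knowledge, no estimator was known to attain the MMSE of an unknown ergodic source from noisy compressive measurements, even for Gaussian $A$.

### C. Contribution and Outline

We give such an estimator, and it has the form (2). Proposition IV.1 treats deterministic signals and Proposition IV.2 treats ergodic sources. Neither requires mixing, log-concavity or high temperature. The results are information-theoretic: we do not provide an efficient way to find the minimizer.

Several ingredients come from earlier work:

- The R-transform term is the Onsager correction of adaptive TAP theory [18].
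- Comparing with a randomly permuted signal goes back to compound decision theory [19].
- The adaptive slicing in Appendix D adapts a method of Belius [20] to Haar matrices.
- Hamilton–Jacobi comparison in inference follows the approach of [21].
- The integral in our Kraft inequality is a weighted Shtarkov integral. See [22] for its relation to the Wills functional and to Gaussian comparison.

The all-temperature pressure of orthogonally invariant Ising models was recently determined in [23]. We do not use that result.

Section II defines the estimator, and Section III states four properties of an associated spin glass. Section IV derives the main results, and Section V gives examples. The remaining proofs are in the appendices.

### D. Notations

Logarithms are natural. We write $\mathsf I(\cdot\,;\cdot)$ for mutual information, $\mathsf D$ for relative entropy, $W_1,W_2$ for Wasserstein distances, and $g$ for an independent standard Gaussian vector. The symbol $o_P(n)$ denotes a term whose ratio to $n$ tends to zero in probability. "With high probability" means with probability tending to one.

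## II. Problem Formulation

We impose the following conditions on (1).

(a) The length is $n=N\ell$, where $\ell\to\infty$ and $\ell\le\sqrt{\log n}$. The ratio $k/n$ is bounded. A vector $v\in\mathbb R^n$ is split into consecutive blocks $v_1,\dots,v_N\in\mathbb R^\ell$.

(b) The matrix is $A=\Sigma U^{\mathsf T}$, where $D=\Sigma^{\mathsf T}\Sigma$ is diagonal and $U$ is Haar distributed on $O(n)$, independently of $\Sigma$. We put $J=A^{\mathsf T}A$.

(c) For some constant $L$, $\|D\|\le L$ with high probability. The empirical eigenvalue law of $D$ converges weakly in probability to a law $F\ne\delta_0$, whose mean is denoted by $\bar\lambda$.

(d) The noise is $z\sim\mathcal N(0,\lambda_0\mathbf I)$ with $\lambda_0>0$, and $x,A,z$ are independent.

### A. Universal MAP Estimator

The matrix enters the estimator through the function
$$G(V)=G_F(V)=\max_{c\ge0}\Big[\int\log(c+\lambda V)\,F(d\lambda)+1-c\Big],\qquad V\ge0. \tag{3}$$
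Let $c(V)$ be the maximizer. As long as $c(V)>0$, we have $G(V)=\int_0^V\mathrm R_J(-\omega)\,d\omega$, where $\mathrm R_J$ is the R-transform used in [1]. This is shown in Lemma A.1.

**Definition II.1 (Unbiased rate).** Let $B$ be uniform on $\{1,\dots,N\}$. For $v\in\mathbb R^n$ and $\chi\ge0$, put
$$\mathcal R(v,\chi)=\frac1\ell\inf\Big\{\mathsf I(B;X):\ \mathsf E[X\mid B]=v_B,\ \ \mathsf E\|X-v_B\|^2\le\ell\chi\Big\},$$
where $X$ ranges over random vectors in $\mathbb R^\ell$ jointly distributed with $B$.

**Definition II.2 (Universal utility).** Given $\varepsilon_n>0$, let
$$u_0(v)=n\inf_{\chi\ge0}\Big[\mathcal R(v,\chi)+\frac12G\Big(\frac{\chi}{\lambda_0}\Big)\Big],\qquad u(v)=u_0(v)+\varepsilon_n\|v\|^2. \tag{4}$$
A *universal MAP estimate* is any global minimizer of (2) with this utility.

Forcing $\chi=0$ would give the empirical block entropy of $v$, a code length of the kind used in [12], [13].

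The function $u_0$ is nonnegative and invariant under permutations of the blocks. It is also continuous. Indeed, replacing $X$ by $v_B+(v'_B-v_B)/\delta$ with probability $\delta\in(0,1)$ shows that
$$u_0(v')\le u_0(v)+\delta N\log N+L\|v-v'\|^2/(2\lambda_0\delta).$$
Hence minimizers exist.

### B. Information Curve and Potential

For a stationary source with power $\rho=\mathsf E\|x\|^2/n<\infty$, the *information curve* is
$$I(s)=\lim_{n\to\infty}\frac1n\mathsf I(x;\sqrt s\,x+g).$$
By subadditivity, the limit exists and equals the infimum over $n$.

For a deterministic $x$, its *orbit* is the set of vectors obtained by permuting its blocks. Let $P_x$ be the uniform law on the orbit, and put $I_x(s)=\mathsf I(a;\sqrt s\,a+g)/n$ for $a\sim P_x$. A sequence of deterministic signals *has power $\rho$ and information curve $I$* if $\|x\|^2/n\to\rho$ and $I_x\to I$ pointwise. Every sequence of bounded power has such a subsequence, and all our statements hold along subsequences.

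In both cases, $I$ is concave and nondecreasing, with $I(0)=0$. By the I-MMSE relation and the bound given by linear estimation, its supergradients at $s>0$ are at most $\rho/(2(1+\rho s))$.

**Definition II.3 (Potential).** For $V\ge0$, let
$$I^*(V)=\sup_{s\ge0}\Big[I(s)-\frac{sV}2\Big],\qquad \Psi(V)=I^*(V)+\frac12G\Big(\frac V{\lambda_0}\Big). \tag{5}$$
The noise variance is *regular* if $\Psi$ has a unique minimizer. This minimizer is denoted by $V_\star$.

All minimizers lie in $[0,\rho]$, because $I^*$ vanishes on $[\rho,\infty)$. For given $I$ and $F$, all but countably many noise variances are regular (Lemma A.1).

## III. Statistical Mechanical Approach

In this section and in all proofs, we divide (1) by $\sqrt{\lambda_0}$ and take $\lambda_0=1$.

We also take $\Sigma$ deterministic. By (c), $\Sigma$ lies with high probability in a set on which $\|D\|\le L$ and the spectrum converges to $F$ uniformly. Our arguments apply to every sequence chosen from these sets, so their conclusions hold uniformly over the sets.

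The law of $A$ and the utility are invariant under block permutations. The errors of the minimizers therefore have the same law for all signals in an orbit, and we may draw the signal uniformly from its orbit.

**Definition III.1 (Corresponding spin glass).** Let $P$ be the uniform law on an orbit, and let $x\sim P$ in (1). Put
$$Z=\int e^{-\|y-Aa\|^2/2}P(da),\qquad \mathcal E(v)=\tfrac12\|y-Av\|^2+u_0(v).$$
Let $x'$ be a sample from the posterior, conditionally independent of $x$ given $(y,A)$.

The triples $(x,y,A)$ and $(x',y,A)$ have the same law. If the power is bounded, then $-\log Z=O(n)$ on the event $\|z\|^2\le2k+n$, which has high probability. The estimator has no access to $P$ or $Z$.

### A. Free Energy

For $\tau\ge0$, write $\mathcal I(F,\tau)=\min_V[\Psi(V)+\tau V/2]$ and $\mathcal I(F)=\mathcal I(F,0)$.

**Proposition III.1.** *Suppose that the orbits have power $\rho$ and information curve $I$. Then, for every $\tau\ge0$,*
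$$\tfrac1n\mathsf I(x;\,y,\sqrt\tau x+g\mid A)\to\mathcal I(F,\tau).$$
*Moreover, $-\log Z=\frac12\|z\|^2+n\mathcal I(F)+o_P(n)$.*

**Proof.** See Appendix B. ∎

### B. A Kraft Inequality for Haar Matrices

For $f:\mathbb R^n\to(-\infty,\infty]$ and a matrix $A$ with $k$ rows, let
$$S_f(A)=(2\pi)^{-k/2}\int_{\mathbb R^k}\sup_v\,e^{-f(v)-\|y-Av\|^2/2}\,dy .$$
This is the Kraft sum obtained when the optimal MAP cost is read as a code length for $y$. The next result bounds it by the Kraft sum of a denoising problem.

**Proposition III.2.** *Let $\chi>0$ and $s=G'(\chi)$. For any functions $f_n$ with $0<S_{f_n}(\sqrt s\,\mathbf I)<\infty$,*
$$\limsup_{n\to\infty}\frac1n\log\frac{\mathsf E\,S_{f_n}(A)}{S_{f_n}(\sqrt s\,\mathbf I)}\le\frac{G(\chi)-s\chi}2 .$$

**Proof.** The proof is given in Appendix C. Rotational invariance gives an exact identity between derivatives of the left side with respect to the eigenvalues. The only term in that identity which depends on replica symmetry breaking has a fixed sign. Dropping it leaves a Hamilton–Jacobi inequality, which we integrate. ∎

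### C. Ground States

The minimum of $\mathcal E$ tracks $-\log Z$, at a rate that does not depend on the signal. For $K\ge1$, let
$$\mathcal E_K(y,A)=\inf\big\{\tfrac12\|y-Av\|^2+u_0(v)+\|v\|^2/\ell:\ u_0(v)\le Kn\big\}.$$

**Proposition III.3.** *For each $K$ there is a sequence $\delta_n(K)\to0$, depending only on $K$, the block lengths and the matrix ensemble, for which each of the following holds with probability at least $1-\delta_n(K)$.*

*(a) If $y'$ has conditional density $(2\pi)^{-k/2}Z'(\cdot)$ given $A$, then*
$$\mathcal E_K(y',A)\ge-\log Z'(y')-n\delta_n(K).$$

*(b) If $\|x\|^2\le Kn$, then there is a vector $v^\circ$ with*
$$\mathcal E(v^\circ)\le-\log Z+n\delta_n(K),\qquad |v^\circ\cdot(x'-v^\circ)|\le n\delta_n(K).$$

**Proof.** See Appendix D. ∎

We do not need the near-minimizers of $\mathcal E$ to be close to one another. It suffices that they all have the same overlap with the signal.

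**Proposition III.4.** *Suppose that the orbits have power $\rho$ and information curve $I$, and that the noise variance is regular. For fixed $K$ and any $\eta_n\to0$, let*
$$\mathcal V=\{v:\ \|v\|^2\le Kn,\ \ \mathcal E(v)\le-\log Z+n\eta_n\}.$$
*Then $x\cdot v=n(\rho-V_\star)+o_P(n)$, uniformly over $v\in\mathcal V$.*

**Proof.** See Appendix E. ∎

On $\mathcal V$, the error $\|x-v\|^2$ thus depends asymptotically only on $\|v\|^2$. The role of the ridge term in (4) is to select the shortest near-minimizer.

## IV. Main Results

Choose a sequence $\delta_n\to0$ with $\delta_n\ge1/\ell$ such that, for each integer $K$, $\delta_n\ge\delta_n(K)$ for all large $n$. It depends only on the block lengths, the matrix ensemble and $\lambda_0$. From now on, the ridge parameter is any sequence with
$$\varepsilon_n\to0,\qquad \delta_n/\varepsilon_n\to0. \tag{6}$$
The estimator is therefore fixed before the signal or the source is chosen.

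### A. Deterministic Signals

An estimator $\mathsf g(y,A)$ is *equivariant* if $\mathsf g(y,A\Pi)=\Pi^{\mathsf T}\mathsf g(y,A)$ for every block permutation $\Pi$.

**Proposition IV.1.** *Consider deterministic signals with power $\rho$ and information curve $I$, and let the noise variance be regular. Then, uniformly over all universal MAP estimates,*
$$\tfrac1n\|\hat x-x\|^2\to V_\star\quad\text{in probability}.$$
*Every sequence of equivariant estimators, even one designed with knowledge of $x$, satisfies*
$$\liminf_{n\to\infty}\tfrac1n\mathsf E\|\mathsf g(y,A)-x\|^2\ge V_\star .$$

**Proof.** Draw $x$ uniformly from its orbit. Put $\bar x=\mathsf E[x\mid y,A]$ and $q=\rho-V_\star$.

*Lower bound.* The mutual information in Proposition III.1 is concave in $\tau$, and its derivative at zero is $\frac12\mathsf E\|x-\bar x\|^2$. Let $V_\tau$ attain $\mathcal I(F,\tau)$. Then
$$\liminf_n\tfrac1n\mathsf E\|x-\bar x\|^2\ \ge\ \tfrac2\tau\big[\mathcal I(F,\tau)-\mathcal I(F)\big]\ \ge\ V_\tau . \tag{7}$$
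By regularity, $V_\tau\to V_\star$ as $\tau\downarrow0$. An equivariant estimator has constant risk on the orbit, so its risk is at least the Bayes risk. This proves the second claim. It also gives $\mathsf E\|\bar x\|^2\le nq+o(n)$.

*A short near-minimizer.* Fix an integer $K>\rho+1$, and define $\mathcal V$ with $\eta_n=(K+1)\varepsilon_n$. This set is a function of $(y,A)$, so Proposition III.4 applies to $x'$ as well as to $x$. The normalized overlaps are bounded, so we may also take conditional expectations. Hence
$$x\cdot v,\quad x'\cdot v,\quad \bar x\cdot v\ =\ nq+o_P(n)\qquad\text{uniformly on }\mathcal V. \tag{8}$$

The vector $v^\circ$ of Proposition III.3(b) satisfies $\|v^\circ\|^2\le\|x\|^2+2n\delta_n$, so it lies in $\mathcal V$. By (8),
$$\|v^\circ\|^2=x'\cdot v^\circ+o(n)=nq+o_P(n).$$
It follows that $0\le\|\bar x-v^\circ\|^2=\|\bar x\|^2-nq+o_P(n)$. Together with the bound on $\mathsf E\|\bar x\|^2$, this yields $\|\bar x\|^2=nq+o_P(n)$.

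*The minimizer.* Comparing $\hat x$ with $v^\circ$ gives
$$\mathcal E(\hat x)+\varepsilon_n\|\hat x\|^2\le-\log Z+n\delta_n+\varepsilon_n\|v^\circ\|^2. \tag{9}$$
In particular, $u_0(\hat x)\le K'n$ with high probability, for a constant $K'$. Proposition III.3(a) with $y'=y$ then gives
$$\mathcal E(\hat x)+\delta_n\|\hat x\|^2\ge-\log Z-n\delta_n .$$
Subtracting this from (9),
$$(\varepsilon_n-\delta_n)\|\hat x\|^2\le\varepsilon_n\|v^\circ\|^2+2n\delta_n .$$
By (6), $\|\hat x\|^2\le nq+o_P(n)$. With (9), this places $\hat x$ in $\mathcal V$. Now (8) gives
$$\|\hat x-\bar x\|^2=\|\hat x\|^2-nq+o_P(n)\le o_P(n).$$
Thus $\|\hat x\|^2=nq+o_P(n)$, and $\|\hat x-x\|^2=n(\rho-q)+o_P(n)$. ∎

### B. Ergodic Sources

**Proposition IV.2 (Universality).** *Let $x$ consist of the first $n$ symbols of any real stationary ergodic source of finite power, and let the noise variance be regular for this source. Then*
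$$\tfrac1n\mathsf E\big\|x-\mathsf E[x\mid y,A]\big\|^2\to V_\star .$$
*Every measurable universal MAP estimate satisfies, in probability,*
$$\tfrac1n\|\hat x-x\|^2\to V_\star\qquad\text{and}\qquad\tfrac1n\big\|\hat x-\mathsf E[x\mid y,A]\big\|^2\to0 .$$

**Proof.** See Appendix F. There we show that a typical realization has the information curve of the source, and that randomly permuting its blocks changes the mutual information by $o(n)$. ∎

**Remark IV.1.** The threshold $\delta_n$ comes from a compactness argument and is not explicit. One may instead use a constant ridge parameter $\varepsilon$. Since every sequence satisfying (6) is allowed, a diagonal argument gives the same conclusions when $n\to\infty$ first and $\varepsilon\downarrow0$ afterwards.

## V. Large Compressive Sensing Systems

Let $n/k\to\mathsf r\ge1$.

**Example 1 (Sensing matrices).** For i.i.d. Gaussian entries of variance $1/k$, one has $G(V)=\mathsf r^{-1}\log(1+\mathsf rV)$. The universal estimator then minimizes
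$$\frac{\|y-Av\|^2}{2\lambda_0}+n\mathcal R(v,\chi)+\frac n{2\mathsf r}\log\Big(1+\frac{\mathsf r\chi}{\lambda_0}\Big)+\varepsilon_n\|v\|^2$$
over $v$ and $\chi$. For Haar row-orthogonal matrices normalized as in [1], take $F=(1-\mathsf r^{-1})\delta_0+\mathsf r^{-1}\delta_{\mathsf r}$ in (3).

**Example 2 (Sparse sources).** For an i.i.d. source, let $\mathrm{mmse}(s)=2I'(s)$ be the MMSE of the scalar Gaussian channel. Then $V_\star$ is the solution of
$$V=\mathrm{mmse}(s),\qquad s=\lambda_0^{-1}\mathrm R_J(-V/\lambda_0)$$
with the smallest potential. The utility (4) thus reaches the MMSE bound for both the sparse Gaussian and the finite alphabet sources of [1]. It is told neither the sparsity nor the alphabet. If the support follows an ergodic Markov chain instead, the same utility attains the MMSE of that source.

**Example 3 (LASSO and $\ell_0$ recovery).** A MAP estimator with a separable utility $\sum_i\phi(v^{(i)})$ over the coordinates is equivariant whenever its minimizer is unique. This is the class studied in [1]. By Proposition IV.1, no member of it has a smaller asymptotic risk than $V_\star$, however $\phi$ is tuned to the signal.

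## VI. Conclusion

Under rotationally invariant measurements, a single MAP estimator is asymptotically Bayes optimal in squared error for all ergodic sources of finite power. Three questions remain open here. One is an explicit rate in (6). Another is universality for the general distortion functions of [1]. The third is to determine when the minimizer can be approximated in polynomial time.

## Appendix A: Auxiliary Lemmas

Put $h(V)=VG'(V)$.

**Lemma A.1.**

*(a) $G$ is concave, continuously differentiable and unbounded, with $G(0)=0$. The maximizer $c(V)\in[0,1]$ is continuous, and it decreases strictly while it is positive. Moreover,*
$$G'(V)=\int\frac{\lambda\,F(d\lambda)}{c(V)+\lambda V}\in(0,\bar\lambda],\qquad h(V)=1-c(V).$$

*(b) $|G_F(V)-G_{F'}(V)|\le2\sqrt{V\,W_1(F,F')}$.*

*(c) If $F$ has finite support and an atom at zero, then $h$ is continuously differentiable, increasing and concave.*

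*(d) Every minimizer $V$ of $\Psi$ has $c(V/\lambda_0)>0$. All but countably many $\lambda_0$ are regular.*

**Proof.** (a) The expression in (3) is jointly concave in $(c,V)$ and strictly concave in $c$. Its maximizer is the positive root of $\int(c+\lambda V)^{-1}dF=1$ if there is one, and zero otherwise. The formulas follow from the envelope theorem, and the choice $c=1$ shows that $G$ is unbounded.

If $c,V>0$, then $\gamma=c/V$ solves $\int(\lambda+\gamma)^{-1}dF=V$. Hence $G'(V)=1/V-\gamma=\mathrm R_J(-V)$.

(b) Restricting (3) to $c\ge\kappa$ lowers it by at most $\kappa$. The restricted maximum is $(V/\kappa)$-Lipschitz in $W_1$. Now optimize over $\kappa$.

(c) Here $c(V)>0$ for all $V$. With $\gamma$ as in (a), $h=\int\lambda(\lambda+\gamma)^{-1}dF$, so
$$h'(V)=\frac{\int\lambda(\lambda+\gamma)^{-2}dF}{\int(\lambda+\gamma)^{-2}dF}.$$
This weighted mean increases with $\gamma$, and $\gamma$ decreases with $V$.

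(d) Take $\lambda_0=1$ and $s=G'(V)$. Since $G$ lies below its tangent, $V$ also minimizes $V'\mapsto I^*(V')+sV'/2$. Thus $V/2$ is a supergradient of $I$ at $s$, and
$$1-c(V)=sV\le\rho s/(1+\rho s)<1 .$$

The function $\theta\mapsto\min_V[I^*(V)+G(\theta V)/2]$ is concave. Each minimizer $V$ supplies the supergradient $h(\theta V)/(2\theta)$. By (a) and the positivity of $c$, distinct minimizers supply distinct supergradients. This can happen for only countably many $\theta=1/\lambda_0$. ∎

We use rotational invariance through the following identity. Let $\Phi$ be a smooth function of a positive definite matrix that is invariant under orthogonal conjugation. At $D=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_i\ne\lambda_{i'}$,
$$\frac{d^2}{dt^2}\Phi\big(D+t(e_ie_{i'}^{\mathsf T}+e_{i'}e_i^{\mathsf T})\big)\Big|_{t=0}=2\,\frac{\partial_i\Phi-\partial_{i'}\Phi}{\lambda_i-\lambda_{i'}}. \tag{10}$$
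Indeed, the perturbation moves these two eigenvalues by $\pm t^2/(\lambda_i-\lambda_{i'})+O(t^4)$ and fixes the others.

**Lemma A.2.** *Let $p_1,\dots,p_m>0$ sum to one, with $m\ge2$. Let $\varphi$ be locally Lipschitz on $(0,\infty)^m$, and put $\chi_j=2\partial_j\varphi/p_j$. Suppose that, almost everywhere, $\chi_j\ge0$ and*
$$\chi_j-\chi_l\le-(\lambda_j-\lambda_l)\chi_j\chi_l\qquad\text{whenever }\lambda_j>\lambda_l. \tag{11}$$
*Let $0=d_1<\dots<d_m$, $F=\sum_jp_j\delta_{d_j}$ and $\tau>0$.*

*(a) For $V>0$ and $s=G_F'(V)$,*
$$\varphi(d+\tau\mathbf 1)\le\varphi((\tau+s)\mathbf 1)+\tfrac12[G_F(V)-sV].$$

*(b) Suppose in addition that $\varphi$ is concave, $\chi_j\le\rho$, $\varphi(s\mathbf 1)=I(s)$ for all $s>0$, and (11) is an equality almost everywhere. Then $\varphi(d+\tau\mathbf 1)=\mathcal I(F,\tau)$.*

**Proof.** By Fubini's theorem, for almost every $(d_2,\dots,d_m)$ the hypotheses hold at $\theta d+\tau\mathbf 1$ for almost every $(\theta,\tau)$. By continuity, it suffices to treat such $d$. Put
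$$\psi(\theta,\tau)=\varphi(\theta d+\tau\mathbf 1),\qquad H(\theta,V)=VG'(\theta V)=h(\theta V)/\theta .$$

We first show that, almost everywhere,
$$2\partial_\theta\psi\le H(\theta,2\partial_\tau\psi). \tag{12}$$
Let $V'=2\partial_\tau\psi=\sum_jp_j\chi_j$. The case $V'=0$ is trivial. Otherwise, since $d_1=0$, there is $\gamma>0$ such that the numbers $g_j=1/(\theta d_j+\gamma)$ satisfy $\sum_jp_jg_j=V'$.

For $j>l$, inequality (11) reads
$$\chi_j\le\frac{\chi_l}{1+(\lambda_j-\lambda_l)\chi_l}.$$
The right side increases with $\chi_l$, and the $g_j$ satisfy the same relation with equality. So once $\chi_l\le g_l$, the same holds for all later indices. The differences $\chi_j-g_j$ have mean zero, and therefore
$$2\partial_\theta\psi=\sum_jp_jd_j\chi_j\le\sum_jp_jd_jg_j=H(\theta,V').$$
If (11) is an equality, then $\chi_j=g_j$ for all $j$, and (12) is an equality.

(a) Follow the curve $\tau(\theta)=\tau+\int_\theta^1h'(tV)\,dt$, which starts at $\tau(0)=\tau+s$. For almost every $\tau$, inequality (12) and the concavity of $h$ give
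$$2\frac d{d\theta}\psi(\theta,\tau(\theta))\le H(\theta,V)-Vh'(\theta V)$$
for almost every $\theta$. The right side integrates over $[0,1]$ to $G(V)-sV$. Continuity covers the remaining $\tau$.

(b) Let
$$\Phi(\theta,\tau)=\min_{0\le V\le\rho}\big[I^*(V)+\tfrac12\tau V+\tfrac12G(\theta V)\big].$$
Concave duality gives $\Phi(0,\cdot)=I=\psi(0,\cdot)$. Part (a) gives $\psi(1,\tau)\le\Phi(1,\tau)$.

For the reverse inequality, fix $\theta\in(0,1]$ and $\tau>0$. Taking limits of gradients shows that $2\psi$ has a supergradient $(H(\theta,V_0),V_0)$ at this point, for some $V_0\in[0,\rho]$. Put $\kappa=h'(\theta V_0)\ge0$ and
$$b=H(\theta,V_0)-\kappa V_0=\max_{V\ge0}[H(\theta,V)-\kappa V].$$
For $0<\delta\le\theta$,
$$\psi(\theta,\tau)-\psi(\theta-\delta,\tau+\kappa\delta)\ge\delta b/2,$$
$$\Phi(\theta,\tau)-\Phi(\theta-\delta,\tau+\kappa\delta)\le\delta b/2+o(\delta).$$
The error is uniform, because $H$ is uniformly continuous on $[0,1]\times[0,\rho]$. Iterate from $\theta=1$ to $\theta=0$ in $1/\delta$ steps, and let $\delta\to0$. This gives $\psi(1,\tau)\ge\Phi(1,\tau)$. ∎

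## Appendix B: Proof of Proposition III.1

For a system with Gramian $UDU^{\mathsf T}$, the information density has the law of
$$\iota(D)=-\log\int\exp\Big\{-\sum_i\big[\tfrac12\lambda_i\zeta_i^2+\sqrt{\lambda_i}\,g_i\zeta_i\big]\Big\}P(da),\qquad\zeta=U^{\mathsf T}(x-a).$$
For (1), this density is $-\log Z-\frac12\|z\|^2$. The extra observation $\sqrt\tau x+g$ replaces $D$ by $D+\tau\mathbf I$.

*Concentration.* The law of $\iota$ given $x$ is the same for all $x$ in the orbit. It is also the same on both components of $O(n)$, as one sees by changing the signs of one column of $U$ and of one $g_i$.

The gradient of $\iota$ in $g$ is $O(\sqrt n)$, and its gradient in $U$ is $O(n+\sqrt n\|g\|)$. The Gaussian Poincaré inequality and the Poincaré inequality on $SO(n)$, whose constant is $O(1/n)$ [24], give $\mathrm{Var}\,\iota=O(n)$. It remains to find the limit of $\Phi_n(D)/n$, where $\Phi_n(D)=\mathsf E\,\iota(D)$.

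*Derivatives.* Let $C$ be the posterior covariance of $U^{\mathsf T}x$. As a function of the Gramian, mutual information has gradient $\frac12\mathsf EC$ and second derivative $-\frac12\mathsf E\,\mathrm{tr}(C\Delta C\Delta)$ in a symmetric direction $\Delta$ [25].

Thus $\Phi_n$ is concave, and $0\le\partial_i\Phi_n\le\|x\|^2/(2n)$. By this bound and Lemma A.1(b), it suffices to treat $\tau>0$ and a finitely supported $F$ with an atom at zero. Identity (10) becomes
$$\frac{\mathsf EC_{ii}-\mathsf EC_{i'i'}}{\lambda_i-\lambda_{i'}}=-\mathsf E\big[C_{ii}C_{i'i'}+C_{ii'}^2\big]. \tag{13}$$

*Passing to the limit.* Divide the coordinates into groups of sizes $n_j$, with $n_j/n\to p_j>0$, and give group $j$ the eigenvalue $\lambda_j$. Along a subsequence, $\Phi_n/n$ converges locally uniformly to a concave function $\varphi$ with $\varphi(s\mathbf 1)=I(s)$.

Along any ray in the direction $\mathbf 1$, the integral of $\mathsf E\,\mathrm{tr}\,C^2$ is at most $\|x\|^2$. Along a further subsequence, therefore, $n^{-2}\mathsf E\,\mathrm{tr}\,C^2\to0$ for almost every $\lambda$. Fix such a point at which $\varphi$ is differentiable.

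Put $\sigma_j=\sqrt{\lambda_j}$. The second derivative of $\iota$ in $\sigma_j$ is at most $4\|x\|^2$. So $n^{-1}\partial\iota/\partial\sigma_j$ lies between its two difference quotients of step $t$, up to $O(t)$. Since $\iota/n\to\varphi$ in $L^2$ at each point, this derivative converges in $L^2$ to $\partial\varphi/\partial\sigma_j=\sigma_jp_j\chi_j$.

Let $\langle\cdot\rangle$ denote the posterior average over $a$, and let $(j)$ denote restriction to group $j$. Then
$$\partial\iota/\partial\sigma_j=\big\langle\sigma_j\|\zeta_{(j)}\|^2+g_{(j)}\cdot\zeta_{(j)}\big\rangle .$$
Given $U$ and the observation, the two terms have conditional means $2\sigma_j\,\mathrm{tr}\,C_{(j)}$ and $-\sigma_j\,\mathrm{tr}\,C_{(j)}$. Hence $\mathrm{tr}\,C_{(j)}/n_j\to\chi_j$ in $L^2$.

Averaging (13) over two groups now gives (11) with equality. Lemma A.2(b) identifies every subsequential limit as $\mathcal I(F,\tau)$. ∎

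## Appendix C: Proof of Proposition III.2

For positive definite $J$ and $\beta\in(1,\infty]$, put
$$S_f^\beta(J)=\det(J/2\pi)^{1/2}\int\Big\|\big(e^{-f(v)-(r-v)^{\mathsf T}J(r-v)/2}\big)_v\Big\|_\beta\,dr .$$
For $\beta<\infty$, the index $v$ runs over a countable set. Note that $S_f^\infty(J)=S_f(J^{1/2})$.

*Step 1: Comparison.* If $J\preceq J'$, the Gaussian kernel for $J$ is obtained from the one for $J'$ by adding independent noise. Minkowski's integral inequality gives $S_f^\beta(J)\le S_f^\beta(J')$. The same argument gives $S_f(A)\le S_f^\infty(A^{\mathsf T}A+\tau\mathbf I)$ for $\tau>0$.

Without the determinant, the integral decreases in $J$. For commuting matrices, we therefore have
$$\log S_f^\beta(J')-\log S_f^\beta(J)\le\tfrac12\sum_i\log_+(\lambda_i'/\lambda_i). \tag{14}$$

*Step 2: Reduction to finite $\beta$.* Let $0<\delta<1/2$. For $a\in\delta\mathbb Z^n$, let $f^\delta(a)$ be the infimum of $f$ over the cube of side $\delta$ centered at $a$. In any Euclidean norm,
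$$\|r-v\|^2\ge(1-\delta)\|r-a\|^2-\|v-a\|^2/\delta,$$
and the same holds with $v$ and $a$ exchanged. With Step 1, this gives $|\log S_f^\infty(J)-\log S_{f^\delta}^\infty(J)|=O(\delta n)$ for bounded $\|J\|$.

Clearly $S^\infty_{f^\delta}\le S^\beta_{f^\delta}$. In the other direction, summing $e^{-\beta s\delta\|r-a\|^2/2}$ over the lattice gives
$$S_{f^\delta}^\beta(s\mathbf I)\le S_{f^\delta}^\beta((1+\delta)s\mathbf I)\le(1+\delta)^{n/2}\Big(1+\sqrt{2\pi/(\beta s\delta^3)}\Big)^{n/\beta}S_{f^\delta}^\infty(s\mathbf I).$$
We will let $\beta\to\infty$ and then $\delta\to0$ at the end. So we may work with a fixed $\beta<\infty$ and with $f$ defined on a lattice.

*Step 3: Two identities.* Put $\xi=r-U^{\mathsf T}v$ and
$$\mathcal Z=\sum_ve^{-\beta[f(v)+\xi^{\mathsf T}D\xi/2]},\qquad W(D)=\mathsf E_U\int\mathcal Z^{1/\beta}dr .$$
Then $W$ is invariant under conjugation, and $\mathsf E\,S_f^\beta(UDU^{\mathsf T})=\det(D/2\pi)^{1/2}W(D)$.

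Let $\langle\cdot\rangle$ be the Gibbs average over $v$ defined by $\mathcal Z$. Let $\tilde{\mathsf E}$ be the average over $(U,r)$ with density $\mathcal Z^{1/\beta}/W$. For symmetric $\Delta$ with $D-\Delta\succ0$, Jensen's inequality gives
$$\tilde{\mathsf E}\big\langle e^{\xi^{\mathsf T}\Delta\xi/2}\big\rangle\le\tilde{\mathsf E}\big\langle e^{\beta\xi^{\mathsf T}\Delta\xi/2}\big\rangle^{1/\beta}=\frac{W(D-\Delta)}{W(D)}. \tag{15}$$
The right side is finite by (14). This justifies the differentiations and the integration by parts below.

Put $Q_i=\tilde{\mathsf E}\langle\xi_i^2\rangle=-2\partial_i\log W$. The relation $\int\partial_{r_i}^2\mathcal Z^{1/\beta}dr=0$ gives
$$Q_i+(\beta-1)\tilde{\mathsf E}\big[\langle\xi_i^2\rangle-\langle\xi_i\rangle^2\big]=1/\lambda_i . \tag{16}$$
Identity (10), applied to $W$, gives
$$\frac{Q_{i'}-Q_i}{\lambda_i-\lambda_{i'}}=\tilde{\mathsf E}\big[\beta\langle\xi_i^2\xi_{i'}^2\rangle-(\beta-1)\langle\xi_i\xi_{i'}\rangle^2\big]. \tag{17}$$

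*Step 4: The differential inequality.* Group the eigenvalues as in Appendix B, and put
$$\varphi_n(\lambda)=\frac1n\log\frac{\mathsf E\,S_f^\beta(UDU^{\mathsf T})}{S_f^\beta(s\mathbf I)}.$$
By (14), any subsequence has a further subsequence that converges locally uniformly to a locally Lipschitz function $\varphi$. Fix a point at which $\varphi$ is differentiable.

Since $\log W$ is convex, the gradients converge at this point. The average of $Q_i$ over group $j$ thus tends to $\bar Q_j=1/\lambda_j-\chi_j$, where $\chi_j=2\partial_j\varphi/p_j$. Apply (15) with $\Delta$ a small positive or negative multiple of the projection on group $j$. Chernoff's bound then gives exponential concentration, and
$$\|\xi_{(j)}\|^2/n_j\to\bar Q_j\quad\text{in }L^2(\tilde{\mathsf E}\langle\cdot\rangle).$$

For two independent Gibbs samples $\xi,\xi'$, write $\xi_{(j)}\cdot\xi'_{(j)}/n_j=X_j-Y_j$, where
$$X_j=\frac{\|\xi_{(j)}\|^2+\|\xi'_{(j)}\|^2}{2n_j},\qquad Y_j=\frac{\|\xi_{(j)}-\xi'_{(j)}\|^2}{2n_j}\in[0,2X_j].$$
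Then $X_j\to\bar Q_j$ in $L^2$. By (16), $(\beta-1)\tilde{\mathsf E}\langle Y_j\rangle\to\chi_j$, so $\chi_j\ge0$.

Average (17) over $i$ in group $j$ and $i'$ in group $l$. The last term becomes $-(\beta-1)\tilde{\mathsf E}\langle(X_j-Y_j)(X_l-Y_l)\rangle$. Since $Y_jY_l\ge0$, we obtain in the limit
$$\frac{\bar Q_l-\bar Q_j}{\lambda_j-\lambda_l}\le\bar Q_j\bar Q_l+\bar Q_j\chi_l+\bar Q_l\chi_j=\frac1{\lambda_j\lambda_l}-\chi_j\chi_l .$$
The left side equals $1/(\lambda_j\lambda_l)+(\chi_j-\chi_l)/(\lambda_j-\lambda_l)$. This is (11).

*Step 5: Conclusion.* Fix $\tau>0$. Choose a finitely supported $F'\neq\delta_0$ with an atom at zero and $W_1(F,F')\le\tau^2$, and put $s'=G'_{F'}(\chi)$.

By (14), replacing the spectrum of $J+\tau\mathbf I$ by the grouped spectrum of $F'$, shifted by $\tau$, changes the normalized logarithm by at most $\tau/2+o(1)$. Step 1 and Lemma A.2(a) now give
$$\limsup_n\frac1n\log\frac{\mathsf E\,S_f^\beta(J+\tau\mathbf I)}{S_f^\beta(s\mathbf I)}\le\frac\tau2+\frac12\log_+\frac{\tau+s'}s+\frac{G_{F'}(\chi)-s'\chi}2 .$$
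By Step 2, the same bound holds for the original functions with $\beta=\infty$. Finally let $\tau\to0$. Lemma A.1 gives $G_{F'}\to G$, and concavity gives $s'\to s$. ∎

## Appendix D: Proof of Proposition III.3

### Part (a)

On the lattice $\ell^{-1}\mathbb Z^n$, define the probability law
$$Q(a)=\frac{e^{-\|a\|^2/\ell}}{\Xi\,|\mathrm{orbit}(a)|},\qquad\Xi=\sum_{\text{orbits}}e^{-\|a\|^2/\ell}.$$
An orbit is determined by the multiplicities of its nonzero blocks. Hence
$$\log\Xi\le-\sum_{0\ne b\in\ell^{-1}\mathbb Z^\ell}\log\big(1-e^{-\|b\|^2/\ell}\big)\le2\ell^3\big(1+\sqrt\pi\,\ell^{3/2}\big)^\ell=o(n). \tag{18}$$

Fix $\chi>0$, and let $X$ be admissible for $\mathcal R(v,\chi)$. Round each coordinate of $X$ randomly and without bias to $\ell^{-1}\mathbb Z$, obtaining $X'$. Let $p$ be the law of $X'$, and let $\mu$ be the product over $b$ of its conditional laws given $B=b$.

Then $\mu$ has mean $v$ and total variance at most $n(\chi+\ell^{-2})$. By data processing,
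$$\mathsf D(\mu\|p^{\otimes N})=N\,\mathsf I(B;X')\le N\,\mathsf I(B;X).$$
The law $p^{\otimes N}$ is constant on orbits, so $p^{\otimes N}(a)\le\Xi\,e^{\|a\|^2/\ell}Q(a)$. Therefore
$$\mathsf D(\mu\|Q)\le N\,\mathsf I(B;X)+\|v\|^2/\ell+o(n),$$
uniformly in $v$ and $X$. For every $r\in\mathbb R^n$ and $s>0$, the Gibbs variational inequality gives
$$\mathsf D(\mu\|Q)+\frac s2\big[\|r-v\|^2+n(\chi+\ell^{-2})\big]\ge-\log\sum_aQ(a)e^{-s\|r-a\|^2/2}.$$

Consequently, $f(v)=n\mathcal R(v,\chi)+\|v\|^2/\ell$ satisfies $S_f(\sqrt s\,\mathbf I)\le e^{ns\chi/2+o(n)}$. Proposition III.2 yields
$$\mathsf E\,S_f(A)\le e^{nG(\chi)/2+o(n)}.$$

Since $G$ is unbounded, the constraint $u_0(v)\le Kn$ confines $\chi$ in (4) to a bounded interval. Round $\chi$ up to a finite grid of positive points with mesh $\eta$. This does not increase $\mathcal R$, and it increases $G$ by at most $L\eta$. Summing over the grid and letting $\eta\to0$, we get
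$$(2\pi)^{-k/2}\,\mathsf E\int e^{-\mathcal E_K(y,A)}dy\le e^{o(n)}.$$
The left side bounds $\mathsf E[e^{-\mathcal E_K(y',A)}/Z'(y')]$. Markov's inequality proves (a), at a rate independent of $Z'$.

### Part (b)

Fix $\eta\in(0,1)$, and work on the event $\|z\|^2\le2k+n$. Constants $C$ depend only on $K$ and the ensemble, and all estimates are uniform over orbits with $\|x\|^2\le Kn$.

Let $p$ be the empirical law of the blocks of $x$. The orbit has $p^{\otimes N}$-probability at least $N!/N^N\ge e^{-N}$. Thus $P\le e^Np^{\otimes N}$, where $N=o(n)$.

*Step 1: Prior mass of a slice.* For $m\in\mathbb R^n$ with $\|m\|\le\|x\|$, put
$$\chi=\frac{\|x\|^2-\|m\|^2}n,\qquad s=G'(\chi),\qquad\Lambda(t)=\log\int e^{t\cdot a-s\|a\|^2/2}\,p^{\otimes N}(da).$$
Let $\Lambda^*$ be the convex conjugate of $\Lambda$, and put
$$T=n^2\wedge\min\{\Lambda^*(v):\|v-m\|\le2\eta\sqrt n\}.$$
By the minimax theorem, there is a vector $t(m)$ with
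$$t(m)\cdot m-2\eta\sqrt n\,\|t(m)\|-\Lambda(t(m))\ge T-1 .$$
We choose it measurably from a countable dense set.

For a subspace $\mathcal L$ containing $m$ and $t(m)$, define the slice
$$\mathcal S=\{a\in\mathrm{orbit}(x):\ \|\mathrm{proj}_{\mathcal L}\,a-m\|\le2\eta\sqrt n\}.$$
Chernoff's bound gives
$$\log P(\mathcal S)\le N+1+\tfrac s2\|x\|^2-T. \tag{19}$$

*Step 2: Boundedly many slices cover the orbit.* We build a tree of depth $j_0=\lceil K/\eta^2\rceil+1$. Each vertex carries a subspace of dimension at most $d=2j_0+1$, with an orthonormal basis obtained by the Gram–Schmidt procedure. The root carries $\mathrm{span}(x)$.

A vertex with subspace $\mathcal L_0$ has one child for each $m\in\mathcal L_0$ with $\|m\|\le\|x\|$ whose coordinates are multiples of $\eta\sqrt{n/d}$. That child carries the subspace
$$\mathcal L=\mathcal L_0+\mathrm{span}\{A^{\mathsf T}(y-Am),\ t(m)\}$$
and the corresponding slice. The vertices are indexed by a set of integer sequences whose size is bounded in terms of $K$ and $\eta$.

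Given $a$ in the orbit, descend the tree by rounding the coordinates of $\mathrm{proj}_{\mathcal L_0}a$ toward zero. By Bessel's inequality, $\|\mathrm{proj}_{\mathcal L}a-\mathrm{proj}_{\mathcal L_0}a\|\le\eta\sqrt n$ at some step. The slice at that step contains $a$.

*Step 3: Weight of a slice.* Fix the index of a vertex. This vertex is determined by $x$, $z$ and boundedly many adaptive evaluations of $U$ and $U^{\mathsf T}$, which reveal $U^{\mathsf T}$ exactly on $\mathcal L$. Given this information, $U^{\mathsf T}$ is a uniformly random isometry from $\mathcal L^\perp$ onto $(U^{\mathsf T}\mathcal L)^\perp$. This is the usual conditioning property of Haar measure; see [26].

For $a\in\mathcal S$, let $\xi=\mathrm{proj}_{\mathcal L^\perp}a$. Then $|\|\xi\|^2-n\chi|\le C\eta n$. Since $\xi$ is orthogonal to $A^{\mathsf T}(y-Am)$,
$$\|y-Aa\|^2\ge\|y-Am\|^2+\|A\xi\|^2-C\eta n. \tag{20}$$

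Let $\sigma$ be the conditional mean of $e^{-\|A\xi\|^2/2}$. It is a spherical average for the compression $D'$ of $D$ to a subspace of dimension $n'\ge n-d$. Such averages decrease with the radius. Restricting a Gaussian integral to the ball of radius $\|\xi\|$ therefore gives, for $\gamma>0$ and $V=\|\xi\|^2/n'>0$,
$$\det(D'+\gamma\mathbf I)^{-1/2}\ge(eV)^{n'/2}\,e^{-\gamma Vn'/2-O(\log n)}\,\sigma .$$
Take $\gamma=c/V$ and optimize over $c$. By interlacing and Lemma A.1(b),
$$\log\sigma\le-\tfrac n2G(\chi)+C\eta n+o(n). \tag{21}$$
This bound is trivial when $\xi=0$.

Combine (19)–(21) with Markov's inequality and a union bound over the vertices. With high probability, every slice satisfies
$$-\log\int_{\mathcal S}e^{-\|y-Aa\|^2/2}P(da)\ge\tfrac12\|y-Am\|^2+T-\tfrac s2\|x\|^2+\tfrac n2G(\chi)-C\eta n .$$
The slices of posterior mass below $e^{-\eta n}$ have total mass $o(1)$. With high probability, $x'$ therefore lies in a slice for which
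$$\tfrac12\|y-Am\|^2+T-\tfrac s2\|x\|^2+\tfrac n2G(\chi)\le-\log Z+C\eta n. \tag{22}$$

*Step 4: The vector $v^\circ$.* Since $-\log Z\le Cn$, inequality (22) forces $T<n^2$. So $T=\Lambda^*(v^\circ)$ for some $v^\circ$ with $\|v^\circ-m\|\le2\eta\sqrt n$.

The function $\Lambda$ is a sum over blocks, and $p$ has finite support. By entropy duality, there are laws $\mu_b$ with means $v^\circ_b$ such that
$$T=\sum_b\Big[\mathsf D(\mu_b\|p)+\frac s2\int\|a\|^2\mu_b(da)\Big].$$
Let $n\chi'$ be the sum of their total variances. If $X$ has law $\mu_b$ given $B=b$, then $\sum_b\mathsf D(\mu_b\|p)\ge N\,\mathsf I(B;X)$. Hence
$$T\ge n\mathcal R(v^\circ,\chi')+\tfrac s2\big(\|v^\circ\|^2+n\chi'\big).$$
By concavity, $G(\chi')\le G(\chi)+s(\chi'-\chi)$. It follows that
$$u_0(v^\circ)\le T-\tfrac s2\big(\|v^\circ\|^2+n\chi\big)+\tfrac n2G(\chi).$$

Since $\|v^\circ\|^2+n\chi=\|x\|^2+O(\eta n)$, inequality (22) gives $\mathcal E(v^\circ)\le-\log Z+C\eta n$. Also,
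$$m\cdot(x'-m)=m\cdot(\mathrm{proj}_{\mathcal L}x'-m)=O(\eta n),$$
so $|v^\circ\cdot(x'-v^\circ)|\le C\eta n$. All estimates are uniform in the orbit. Letting $\eta$ decrease slowly with $n$ proves (b). ∎

## Appendix E: Proof of Proposition III.4

If $\rho=0$, the claim follows from the Cauchy–Schwarz inequality. Assume $\rho>0$, and abbreviate $V=V_\star$, $c=c(V)$ and $s=G'(V)$. By Lemma A.1, $c>0$, $s>0$ and $sV=1-c$.

For $v\in\mathcal V$, put $w=y-Av$. With high probability, $\|w\|^2=O(n)$ and $u_0(v)\le K'n$ on $\mathcal V$, for a constant $K'$. All estimates below are uniform on $\mathcal V$. We also use
$$x\cdot Jx=n\bar\lambda\rho+o_P(n),\qquad z\cdot Ax=o_P(n),\qquad\|z\|^2=k+o_P(n).$$

*Step 1: Perturbing the observation.* Let $M=AA^{\mathsf T}=\Sigma\Sigma^{\mathsf T}$. For polynomials $f_1,f_2$ and a small fixed $t$, put
$$y_t=y+t\zeta,\qquad\zeta=f_1(M)Ax+f_2(M)z .$$
Multiplying $y_t$ by $(\mathbf I+tf_2(M))^{-1}$ gives a system of the form (1). Its limiting spectrum $F_t$ is the image of $F$ under
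$$\lambda\mapsto\lambda\,\frac{(1+tf_1(\lambda))^2}{(1+tf_2(\lambda))^2}.$$
Propositions III.3(a) and III.1 give
$$\mathcal E_{K'}(y_t,A)\ge\tfrac12\|z\|^2+\log\det(\mathbf I+tf_2(M))+n\mathcal I(F_t)-o_P(n).$$
On the other hand, $\mathcal E(v)\le\frac12\|z\|^2+n\mathcal I(F)+o_P(n)$. Using $v$ as a trial point in $\mathcal E_{K'}(y_t,A)$, we find
$$t\,w\cdot\zeta+O(t^2n)\ge t\,\mathrm{tr}f_2(M)+n[\mathcal I(F_t)-\mathcal I(F)]-o_P(n). \tag{23}$$

Let $V_t$ attain $\mathcal I(F_t)$. By regularity, $V_t\to V$ as $t\to0$. Using $c(V_t)$ as a trial value in the definition of $G_{F_t}$,
$$\mathcal I(F_t)-\mathcal I(F)\ge\tfrac12\big[G_{F_t}(V_t)-G_F(V_t)\big]\ge t\int\frac{(f_1-f_2)\lambda V}{c+\lambda V}\,dF-o(|t|).$$
Apply (23) with both signs of $t$. Letting $n\to\infty$ and then $t\to0$,
$$\frac{w\cdot\zeta}n=\frac{\mathrm{tr}f_2(M)}n+\int\frac{(f_1-f_2)\lambda V}{c+\lambda V}\,dF+o_P(1).$$
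Take one of $f_1,f_2$ to be $1$ or $\lambda$, and the other to be zero. This gives the limits
$$\frac{w\cdot Ax}n\to sV,\quad\frac{w\cdot MAx}n\to\bar\lambda-cs,\quad\frac{k-w\cdot z}n\to sV,\quad\frac{w\cdot Mz}n\to cs. \tag{24}$$

*Step 2: Rotating the matrix.* The limits (24) concern only $Av$. To reach the null space of $A$, let $a$ and $b$ be the components of $Jx$ and $A^{\mathsf T}z$ orthogonal to $x$, and put
$$O_t=\exp\big\{t(ab^{\mathsf T}-ba^{\mathsf T})/n\big\}.$$
The matrix $U^{\mathsf T}O_tU$ is a function of $(U^{\mathsf T}x,z)$, and it fixes $U^{\mathsf T}x$. Given $(x,U^{\mathsf T}x,z)$, the law of $U$ is invariant under right multiplication by such a matrix. Hence $(x,z,AO_t)$ has the law of $(x,z,A)$. Both triples produce the same $y$, and so
$$\mathcal E_{K'}(y,AO_t)\ge\tfrac12\|z\|^2+n\mathcal I(F)-o_P(n).$$
It follows that $\|y-AO_tv\|^2\ge\|w\|^2-o_P(n)$ for each fixed $t$.

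Expand in $t$ and use both signs, as in Step 1. With $e=A^{\mathsf T}w$, we obtain
$$(a\cdot e)(b\cdot v)=(b\cdot e)(a\cdot v)+o_P(n^2). \tag{25}$$
Up to vectors of norm $o_P(\sqrt n)$, we have $a=Jx-\bar\lambda x$ and $b=A^{\mathsf T}z$. Since $Av=y-w$, the limits (24) give
$$\frac{a\cdot e}n\to c(\bar\lambda-s),\qquad\frac{b\cdot v}n\to sV,\qquad\frac{b\cdot e}n\to cs,$$
$$\frac{a\cdot v}n=\bar\lambda\rho-sV-\bar\lambda\,\frac{x\cdot v}n+o_P(1).$$
Substitute these in (25) and divide by $cs\bar\lambda>0$. The result is $x\cdot v/n=\rho-V+o_P(1)$. ∎

## Appendix F: Proof of Proposition IV.2

We use the following consequence of [27]. If two laws on $\mathbb R^m$ have second moments at most $Km$, with $K\ge1$, then their mutual informations in the channel $a\mapsto\sqrt s\,a+g$ differ by at most $C_s\sqrt{Km}$ times their $W_2$ distance.

*Step 1: Upper bound on $I_x$.* Fix $s$ and a window length $d$, and let $a\sim P_x$. Cut $a$ into consecutive windows of length $d$, and average over the $d$ possible offsets. The channel is memoryless, and mutual information is concave in the input law. Therefore
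$$I_x(s)\le\tfrac1d\,\mathsf I(\alpha;\sqrt s\,\alpha+g)+o(1),$$
where $\alpha$ is a window of $a$ at a uniformly random position. The at most $2d$ end coordinates contribute $O(d\log n)$ before normalization.

A fraction $O(d/\ell)$ of the windows meet two blocks. The others reproduce the windows of $x$ that lie within blocks. By the ergodic theorem, almost surely the law of $\alpha$ converges weakly to the $d$-dimensional marginal of the source. Its second moment is at most $d\|x\|^2/(n-d+1)\to d\rho$, so it also converges in $W_2$.

Letting $d\to\infty$, we get $\limsup_nI_x(s)\le I(s)$ almost surely. The bound $I_x(s)\le s\|x\|^2/(2n)$ provides uniform integrability.

*Step 2: Lower bound on $I_x$.* Let $\Pi$ be an independent uniform block permutation. Put $r=\sqrt s\,\Pi x+g$, and let $\mathcal O$ be the orbit of $x$. Then
$$\mathsf I(x;\sqrt s\,x+g)=\mathsf I(\Pi x;r\mid\Pi)\le\mathsf I(\Pi x;r)\le\mathsf I(\Pi x;r\mid\mathcal O)+o(n). \tag{26}$$
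To prove the last inequality, round $x$ to a vector $\tilde x\in\ell^{-1}\mathbb Z^n$. This changes both informations by $o(n)$. Conditioning on the orbit of $\tilde x$ lowers the information by at most the entropy of that orbit. By (18), this entropy is at most $\log\Xi+\mathsf E\|\tilde x\|^2/\ell=o(n)$.

Since $\mathsf I(\Pi x;r\mid\mathcal O)=n\,\mathsf EI_x(s)$, Step 1 shows that every term in (26) equals $nI(s)+o(n)$. Consequently, $I_x(s)\to I(s)$ in probability, and
$$\mathsf I(\Pi;r)=o(n),\qquad\mathsf I(\mathcal O;r)=o(n). \tag{27}$$

*Step 3: Error of the estimator.* Every subsequence has a further subsequence along which, almost surely, $\|x\|^2/n\to\rho$ and $I_x(s)\to I(s)$ for all rational $s$. By monotonicity and continuity, the convergence then holds for all $s$. Applying Proposition IV.1 conditionally on $x$ gives $\|\hat x-x\|^2/n\to V_\star$ in probability. Its proof also gives $\|\hat x\|^2\le n(\rho+1)$ with high probability.

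*Step 4: The MMSE.* Let $Y_\tau$ be the pair of observations $(A\Pi x+z,\ \sqrt\tau\,\Pi x+g)$. Given $A$, it is a degraded version of $r$ with $s=L+\tau$. By (27) and data processing, conditioning on $\Pi$ or on $\mathcal O$ changes $\mathsf I(\Pi x;Y_\tau\mid A)$ by $o(n)$.

Conditioning on $\Pi$ gives the mutual information of the original source, by invariance of $A$. Conditioning on $\mathcal O$ gives the average of the quantity in Proposition III.1. By that proposition and uniform integrability,
$$\tfrac1n\mathsf I(x;\,y,\sqrt\tau x+g\mid A)\to\mathcal I(F,\tau)$$
for the ergodic source. The argument of (7) now shows that the normalized MMSE has limit inferior at least $V_\star$.

Finally, project $\hat x$ onto the ball of radius $\sqrt{n(\rho+1)}$. With high probability, this does not change it. The normalized error of the projected estimate is uniformly integrable, so its mean tends to $V_\star$. Hence the normalized MMSE tends to $V_\star$. By the orthogonality principle, the projected estimate has mean square distance $o(n)$ from $\mathsf E[x\mid y,A]$. ∎
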